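# An Inverse Theorem for Learning Linear Separators with Large $L_qL_p$ Margins

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which data can be learned quickly with large $L_qL_p$ margins when $1\le p\le 2$. Up to universal constant factors in $k$ and $\gamma$, an instance space has fat-shattering dimension at most $k$ at scale $\gamma$ if and only if it lies in the sum of a $k$-dimensional subspace, an axis-aligned ellipsoid, and an $L_p$ ball, the last two of explicit sizes. This gives a converse to the $L_{2,p}$ condition of Balcan and Berlind, a polynomial time estimate of the sample complexity, and a formula for the shattering of samples from any distribution. It also shows that a kernel can match the $L_qL_p$ margin on every instance space exactly when $p\le 2$. Finally, we show that hard instances need not span large copies of $\ell_p$, which answers a 1982 question of Johnson and Schechtman in the negative.

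## 1 INTRODUCTION

Margins are the usual explanation for why linear separators can be learned from fewer examples than there are features. What counts as a large margin depends on a choice of norm. When $1/p+1/q=1$, the $L_qL_p$ margin of a weight vector $w$ on an example $x\in\mathbb R^d$ is
$$\frac{|w\cdot x|}{\|w\|_q\|x\|_p}.$$

For $p=2$, a large margin guarantees fast learning. The guarantee weakens as $p$ decreases, and it vanishes at $p=1$, where the standard basis vectors can be labeled arbitrarily with margin 1. Balcan and Berlind (2014) showed that learning is still fast if the $L_{2,p}$ norm of the data matrix is small. They left two broad questions. Which data allow fast, dimension-independent learning? And when is one kind of margin provably better than another?

We first answer the question about data, for all $1\le p\le2$. The sample complexity of learning with margin $\gamma$ over an instance space $X$ is governed by the size $k$ of its largest $\gamma$-shattered subset. We prove that, after multiplying $k+1$ and $\gamma$ by universal constants, $X$ must lie in a set of the form
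$$E+\gamma\sqrt k\,(a\circ B_2)+\gamma k^{1/q}B_p. \tag{1}$$
Here $E$ is a subspace of dimension at most $k$, $B_p$ is the unit ball of the $L_p$ norm, and $a\circ B_2\subseteq B_p$ is an axis-aligned ellipsoid. Conversely, no $2k$ points of the set (1) are $4\gamma$-shattered. Fast learning therefore has only three sources: low dimension, a Euclidean margin after rescaling the features, and the worst-case guarantee for the $L_p$ ball. We assume nothing about $X$ beyond boundedness and lose no logarithmic factors. The proof is a polynomial time local search, and it extends to arbitrary distributions, block norms, and spectral norm margins.

We then compare margins. For $p\le 2$, every instance space has a feature map, chosen without labels, under which the Euclidean margin does as well as the $L_qL_p$ margin. For every finite $p>2$ this fails by a polynomial factor, and we give a different characterization for that range.

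Last, we ask whether the hardest instances always contain the basis vector example in their span. In geometric form, this is a problem of Johnson and Schechtman (1982) about subspaces of $L_p$. They proved that the answer is yes for $p=1$. We show that it is no for every $1<p<2$.

### Related Work

Gurvits (2001), Mendelson and Schechtman (2004), and Ashlagi et al. (2026) study shattering when the instance space is the whole unit ball of a normed space. Mendelson and Schechtman also pose the problem for general pairs of convex bodies, prove volumetric upper bounds, and solve it for many pairs of $L_p$ balls. Cheng et al. (2016) treat the set of all quantum states. Inverse theorems that hold for every norm (Mendelson and Vershynin, 2003) extract a shattered subset from a large Rademacher average. Their losses depend on the ratio of that average to the norm of the data, and they do not describe the instance space.

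The closest result in learning theory is the margin-adapted dimension of Sabato et al. (2013), which combines a subspace with a Euclidean remainder. It concerns $p=2$, and its matching lower bound requires independent sub-Gaussian features. That lower bound is stated for the error of margin-error minimization, while our result for distributions concerns shattering and Rademacher complexity. For sets, the case $p=2$ of our theorem is a form of restricted invertibility (Bourgain and Tzafriri, 1987), and we do not claim it as new.

Several of our ingredients are classical. Rescaling features is the change of density of Rosenthal (1973) and Lewis (1978), which Ball (1991) used to estimate volumes of zonoids. Passing from volume to shattering by counting cells follows Vershynin (2005). Local search on a determinant appears in barycentric spanners (Awerbuch and Kleinberg, 2004), and our leave-one-out argument is that of stable compression (Bousquet et al., 2020). The Johnson–Schechtman problem was studied by Bourgain and Tzafriri (1987) and recorded as open by Schechtman et al. (2003), who prove a positive result for quotients of subspaces. We know of no earlier solution.

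## 2 PRELIMINARIES

Throughout, $X\subseteq\mathbb R^d$ is bounded, $p$ and $q$ are dual, $1/r=|1/p-1/2|$, and $\circ$ is the coordinatewise product. Logarithms are natural. Given points $x^1,\dots,x^n$, we write $\mathbf X$ for the $d\times n$ matrix with these columns and $v_1,\dots,v_d\in\mathbb R^n$ for its rows. Its $L_{2,p}$ norm is $\|\mathbf X\|_{2,p}=(\sum_j\|v_j\|_2^p)^{1/p}$.

The points are *$\gamma$-shattered* if for every $b\in\{-1,1\}^n$ some $w\in B_q$ has $b_i(w\cdot x^i)\ge\gamma$ for all $i$. Let $\mathrm{fat}_p(X,\gamma)$ be the size of the largest $\gamma$-shattered subset of $X$. Since $B_q$ is convex and symmetric, this agrees with the usual definition using thresholds.

Consider distributions on $X$ labeled by some $w\in B_q$ with $|w\cdot x|\ge\gamma$ almost surely. When the examples have $\|x\|_p=1$, this is the $L_qL_p$ margin assumption. Provided $\mathrm{fat}_p(X,\gamma)\ge2$, the optimal sample complexity over all such distributions is $\Theta((\mathrm{fat}_p(X,\gamma)+\log(1/\delta))/\epsilon)$ (Alon et al., 2021; Aden-Ali et al., 2023).

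We use two standard facts. If the columns of $\mathbf X$ are $\gamma$-shattered, then choosing $b=\mathrm{sign}(\alpha)$ gives
$$\gamma\|\alpha\|_1\le\|\mathbf X\alpha\|_p\qquad\text{for all }\alpha\in\mathbb R^n. \tag{2}$$
For any matrix $\mathbf Y$ and uniformly random signs $b$, the Khintchine inequality gives
$$\big(\mathbb E\|\mathbf Yb\|_p^p\big)^{1/p}\le\begin{cases}\|\mathbf Y\|_{2,p}&\text{if }p\le2,\\ \sqrt p\,\|\mathbf Y\|_{2,p}&\text{if }2<p<\infty.\end{cases} \tag{3}$$

## 3 INVERSE THEOREM

In this section $1\le p\le 2$. Hölder's inequality gives $\|a\circ y\|_p\le\|a\|_r\|y\|_2$ and $\|a\circ w\|_2\le\|a\|_r\|w\|_q$.

**Definition.** For an integer $k\ge1$, a *$(k,\gamma)$-body* is a set of the form (1) with $\dim E\le k$ and $\|a\|_r\le1$.

The easy direction adds a subspace to the argument of Balcan and Berlind (2014).

**Lemma 1.** *Suppose $x^1,\dots,x^n$ are $\theta$-shattered, and let $\bar x^1,\dots,\bar x^n$ lie in a subspace of dimension at most $k$. Then the matrix $\mathbf Y$ with columns $x^i-\bar x^i$ satisfies $\theta(n-k)\le\|\mathbf Y\|_{2,p}$. In particular, no $2k$ points of a $(k,\gamma)$-body are $4\gamma$-shattered.*

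*Proof.* Let $P$ be the orthogonal projection onto $\{\alpha:\sum_i\alpha_i\bar x^i=0\}$. Then $\operatorname{tr}P\ge n-k$ and $\mathbf XP=\mathbf YP$. By (2) and (3),
$$\theta(n-k)\le\theta\,\mathbb E[b\cdot Pb]\le\theta\,\mathbb E\|Pb\|_1\le\mathbb E\|\mathbf YPb\|_p\le\|\mathbf Y\|_{2,p}.$$
A matrix with $n$ columns in $a\circ B_2$ has $L_{2,p}$ norm at most $\sqrt n$, by Hölder's inequality. One with $n$ columns in $B_p$ has $L_{2,p}$ norm at most $n^{1/p}$. For $n=2k$ points of a body, removing the components in $E$ therefore leaves $\|\mathbf Y\|_{2,p}\le(\sqrt2+2)\gamma k<4\gamma k$. □

For the other direction, we select a small subset of $X$ by local search on a potential. If no point is worth adding, then $X$ lies in a body. If no point is worth removing, then half of the selected points are shattered.

Let $s=r/2$, which is dual to $q/2$. For a finite set $S=\{x^1,\dots,x^n\}$ and $\lambda\in[1/d,\infty)^d$, put $\Lambda=\mathrm{diag}(\lambda)$ and
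$$F_S(\lambda)=\log\det(I+\mathbf X^\top\Lambda^{-1}\mathbf X)+\|\lambda\|_s,\qquad\Phi(S)=\min_\lambda F_S(\lambda).$$
Empty determinants equal 1. All our lower bounds on $\Phi$ come from the next inequality.

**Lemma 2.** *For any positive definite $\Lambda$, any $n\times d$ matrix $U$, and any $n\times n$ matrix $V$,*
$$\log\det(I+\mathbf X^\top\Lambda^{-1}\mathbf X)\ge2\log|\det(U\mathbf X+V)|+n-\|V\|_F^2-\operatorname{tr}(U\Lambda U^\top).$$

*Proof.* Let $A=[\,U\Lambda^{1/2}\ \ V\,]$ and $B=[\,\mathbf X^\top\Lambda^{-1/2}\ \ I\,]$. The Cauchy–Binet formula and Cauchy–Schwarz give $\det(AB^\top)^2\le\det(AA^\top)\det(BB^\top)$. Now use $\log\det(AA^\top)\le\operatorname{tr}(AA^\top)-n$. □

From now on, $\lambda$ is a minimizer of $F_S$, and
$$H=I+\mathbf X^\top\Lambda^{-1}\mathbf X,\quad U=H^{-1/2}\mathbf X^\top\Lambda^{-1},\quad V=H^{-1/2},\quad m=n-\operatorname{tr}H^{-1}.$$
These satisfy
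$$U\mathbf X+V=H^{1/2},\qquad U\Lambda U^\top=I-H^{-1},\qquad\mathbf X=\Lambda U^\top H^{1/2}. \tag{4}$$
Let $\beta_j$ be the squared Euclidean norm of the $j$th column $U_j$ of $U$. By (4), $\beta\cdot\lambda=m$.

**Lemma 3.** *We have $\|\beta\|_{q/2}\le1$ and $\|\lambda\|_s\le m+1\le n+1$. Consequently, $\log\det H+m\ge\Phi(S)-1$.*

*Proof.* The gradient of the log-determinant term at $\lambda$ is $-\beta$. Moving from $\lambda$ toward any feasible $\lambda'$ and using convexity of the norm gives $\beta\cdot(\lambda'-\lambda)\le\|\lambda'\|_s-\|\lambda\|_s$. Taking $\lambda'=\lambda+\mu$ with $\mu\ge0$ yields $\beta\cdot\mu\le\|\mu\|_s$, which is the first claim. Taking $\lambda'=(1/d,\dots,1/d)$ yields the second. □

**Definition.** A finite set $S\subseteq X$ is a *core* of $X$ if removing any point of $S$ lowers $\Phi$ by at least 4, and adding any point of $X$ raises $\Phi$ by at most 5.

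Cores exist. Start from the empty set and, while a condition is violated, remove or add the offending point. Each step raises $\Phi(S)-4.5|S|$ by at least $1/2$. This quantity starts out nonnegative and is bounded above, because
$$\Phi(S)\le1+d\log\big(1+d|S|\sup_{x\in X}\|x\|_2^2\big). \tag{5}$$

**Lemma 4.** *If $S$ is a core, then $m\ge5n/6$.*

*Proof.* Fix $i$, and let $J$ be the $n\times n$ identity with column $i$ deleted. Let $O$ be an $(n-1)\times n$ matrix whose rows form an orthonormal basis of the column space of $H^{1/2}J$. For any feasible $\lambda'$, apply Lemma 2 to the data matrix $\mathbf XJ$ with $\Lambda'$, $OU$, and $OVJ$. The relevant terms satisfy
$$\det(OH^{1/2}J)^2=\det(J^\top HJ)=(H^{-1})_{ii}\det H,$$
$$\|OVJ\|_F^2\le\operatorname{tr}H^{-1},\qquad\operatorname{tr}(OU\Lambda'U^\top O^\top)\le\beta\cdot\lambda'\le\|\lambda'\|_s.$$
It follows that
$$\Phi(S\setminus\{x^i\})\ge\log(H^{-1})_{ii}+\log\det H+m-1\ge\log(H^{-1})_{ii}+\Phi(S)-2.$$
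For a core, this forces $(H^{-1})_{ii}\le e^{-2}<1/6$ for every $i$. □

The next lemma produces the three terms of (1). It shows that a point which barely raises the potential can enlarge the optimal scaling by much only on a set of coordinates of small total weight.

**Lemma 5.** *For any set $S$ of $n$ points, $G(S)=\{x\in\mathbb R^d:\Phi(S\cup\{x\})\le\Phi(S)+5\}$ lies in an $(n+1,60)$-body with $E=\mathrm{span}(S)$.*

*Proof.* Put $a=\sqrt{\lambda/(n+1)}$, so that $\|a\|_r\le1$. Let $x\in G(S)\setminus S$, and let $\lambda'$ be a minimizer for $S\cup\{x\}$. By Lemma 3, $\|\lambda'\|_s\le n+2$. The matrix determinant lemma gives
$$\Phi(S\cup\{x\})=F_S(\lambda')+\log(1+x\cdot u),\qquad u=(\Lambda'+\mathbf X\mathbf X^\top)^{-1}x.$$
Since $F_S(\lambda')\ge\Phi(S)$, we obtain both $F_S(\lambda')\le\Phi(S)+5$ and $x\cdot u\le e^5$. With $y=\sqrt{\lambda'}\circ u$, we have
$$x=\mathbf X\mathbf X^\top u+\sqrt{\lambda'}\circ y,\qquad\|y\|_2^2\le e^5. \tag{6}$$

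Let $T=\{j:\lambda'_j>6\lambda_j\}$, $g=\sum_{j\in T}\beta_j\lambda'_j$, and $g'=\sum_{j\notin T}\beta_j\lambda'_j$. Obtain $U'$ from $U$ by halving the columns in $T$. By (4),
$$U'\mathbf X+V=(I-N/2)H^{1/2},\qquad N=\sum_{j\in T}\lambda_jU_jU_j^\top.$$
Here $0\preceq N\preceq I$ and $\operatorname{tr}N\le g/6$. Since $\log(1-z/2)\ge-z\log2$ on $[0,1]$, we get $2\log\det(I-N/2)\ge-g/4$. Also $\operatorname{tr}(U'\Lambda'U'^\top)=g/4+g'$. Lemmas 2 and 3 now give
$$\Phi(S)+5\ge F_S(\lambda')\ge\Phi(S)-1+\|\lambda'\|_s-g/2-g'.$$
Because $g+g'\le\|\lambda'\|_s$ and $g'\le\|\lambda'_{T^c}\|_s$, this implies $\|\lambda'\|_s-\|\lambda'_{T^c}\|_s\le12$. For finite $s$, it follows that
$$\|\lambda'_T\|_s^s=\|\lambda'\|_s^s-\|\lambda'_{T^c}\|_s^s\le12s\|\lambda'\|_s^{s-1}\le12^s(n+2)^{s-1}.$$
Thus $\|\lambda'_T\|_s\le24(n+1)^{2/q}$. This bound is immediate when $s=\infty$.

In (6), the first term lies in $\mathrm{span}(S)$. The part of $\sqrt{\lambda'}\circ y$ outside $T$ lies in $\sqrt{6e^5(n+1)}\,(a\circ B_2)$. The part on $T$ has $L_p$ norm at most $\sqrt{24e^5}\,(n+1)^{1/q}$. Since $24e^5<60^2$, the lemma follows. □

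It remains to find a shattered set inside a core. Let $Z=\{\mathbf X^\top w:w\in B_q\}$ and $Q=[-1,1]^n$, where $n\ge1$.

**Lemma 6.** *For every $\tau\ge1$, $\ \mathrm{vol}(\tau Z+Q)\ge4^{-n}\tau^m\,\mathrm{vol}(Z+Q)$.*

*Proof.* For $w\in B_q$ and $\xi\in Q$, we have $w^\top\Lambda w+\|\xi\|_2^2\le\|\lambda\|_s+n\le3n$. Hence $Z+Q\subseteq\sqrt{3n}\,H^{1/2}B_2$, and
$$\mathrm{vol}(Z+Q)\le(6\pi e)^{n/2}\sqrt{\det H}\le8^n\sqrt{\det H}.$$

By Lemma 3, $B_q$ contains the box $\prod_j[-\sqrt{\beta_j},\sqrt{\beta_j}]$. So $\tau Z+Q$ contains the zonotope $A[-1,1]^{d+n}$, where the columns of $A$ are the vectors $\tau\sqrt{\beta_j}\,v_j$ and the standard basis of $\mathbb R^n$. The volume of this zonotope is $2^n$ times the sum of the absolute values of the $n\times n$ minors of $A$.

Let $A'$ have as columns the vectors $U_j/\sqrt{\beta_j}$ (zero if $\beta_j=0$) and the standard basis. By Hadamard's inequality, its minors have absolute value at most 1. Since $A'A^\top=\tau U\mathbf X+I$, the Cauchy–Binet formula gives
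$$\mathrm{vol}(\tau Z+Q)\ge2^n\det(\tau U\mathbf X+I). \tag{7}$$
Finally, $U\mathbf X=H^{1/2}-H^{-1/2}$. Each eigenvalue $h\ge1$ of $H$ contributes to this determinant a factor
$$1+\tau(h^{1/2}-h^{-1/2})\ge\sqrt h\,\big(h^{-1}+\tau(1-h^{-1})\big)\ge\sqrt h\,\tau^{1-1/h},$$
by the weighted AM–GM inequality. The product of these factors is at least $\tau^m\sqrt{\det H}$. □

We convert this growth in volume into shattering with a generalization of Sauer's lemma (Haussler and Long, 1995; see Vershynin, 2005, Corollary 2.6).

**Theorem 1** (Haussler & Long)**.** *For any nonempty $\mathcal A\subseteq\{0,\dots,\tau\}^n$, there are $\sigma\subseteq\{1,\dots,n\}$ and $h\in\mathbb R^\sigma$ such that $|\mathcal A|\le2^n\tau^{|\sigma|}$ and the following holds. For each $b\in\{-1,1\}^\sigma$, some $z\in\mathcal A$ has $z_i\ge h_i+1$ wherever $b_i=1$ and $z_i\le h_i$ wherever $b_i=-1$.*

**Lemma 7.** *Let $\tau\ge2$ be an integer. If $\mathrm{vol}(\tau Z+Q)\ge C^{-n}\tau^m\mathrm{vol}(Z+Q)$, then $S$ has a $\frac1{2\tau}$-shattered subset of size at least $m-n\log(12C)/\log\tau$.*

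*Proof.* Call the sets $z+[0,1)^n$ with $z\in\mathbb Z^n$ cells. At most $\mathrm{vol}(Z+Q)$ cells meet $Z$, so their dilates by $\tau$ cover $\tau Z$ with at most that many cubes of side $\tau$. At least $3^{-n}\mathrm{vol}(\tau Z+Q)$ cells meet $\tau Z$. Hence one of the large cubes contains at least $(3C)^{-n}\tau^m$ cells that meet $\tau Z$.

At least $(6C)^{-n}\tau^m$ of these cells have corners that are congruent modulo 2. Write these corners as $z^0+2z$ with $z\in\mathcal A\subseteq\{0,\dots,\tau\}^n$. Theorem 1 gives $\sigma$ with $\tau^{|\sigma|}\ge(12C)^{-n}\tau^m$. Cells with $z_i\le h_i$ and cells with $z_i\ge h_i+1$ are separated by a gap of 1 in coordinate $i$. So there are vectors $w_b\in B_q$ with $b_i\tau(w_b-w_{-b})\cdot x^i\ge1$ for all $b$ and all $i\in\sigma$. The vectors $(w_b-w_{-b})/2$ give the shattering. □

We can now prove the main result. Let $C_0=2\cdot10^7$.

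**Theorem 2.** *Let $1\le p\le2$, let $X\subseteq\mathbb R^d$ be bounded, and let $\gamma>0$.*

1. *If $\mathrm{fat}_p(X,\gamma)\le k$, then $X$ lies in a $(2k+1,C_0\gamma)$-body whose subspace is spanned by at most $2k$ points of $X$.*
2. *If $X$ lies in a $(k,\gamma)$-body, then $\mathrm{fat}_p(X,4\gamma)<2k$.*

*Proof.* Part 2 is Lemma 1. For part 1, set $\tau=48^3$ and rescale $X$ so that $\gamma=1/(2\tau)$. Let $S$ be a core of size $n$. By Lemmas 4, 6, and 7, it has a $\gamma$-shattered subset of size at least $5n/6-n/3=n/2$. Thus
$$|S|\le2\,\mathrm{fat}_p(X,\gamma). \tag{8}$$
Since $X\subseteq G(S)$ and $60=120\tau\gamma\le C_0\gamma$, Lemma 5 completes the proof. □

The theorem shows that the $L_{2,p}$ condition becomes necessary once a subspace is removed. Let $\rho(X,\gamma)$ be the least $k\ge1$ with the following property: for some map $x\mapsto\bar x$ into a subspace of dimension at most $k$, every matrix of $2k$ residuals $x-\bar x$, with repetitions allowed, has $L_{2,p}$ norm less than $\gamma k$. Theorem 2 and the proof of Lemma 1 give
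$$\mathrm{fat}_p(X,\gamma)<2\rho(X,\gamma),\qquad\rho(X,4C_0\gamma)\le2\,\mathrm{fat}_p(X,\gamma)+1. \tag{9}$$

**Corollary 1.** *Given a finite set $X\subseteq\mathbb Q^d$ and rational $p\in[1,2]$ and $\gamma>0$, one can compute in polynomial time an integer $n$ with*
$$\tfrac12\big(\mathrm{fat}_p(X,4C_0\gamma)-1\big)\le n\le2\,\mathrm{fat}_p(X,\gamma).$$

*Proof.* By (8) and Lemmas 1 and 5, the size of a core of the rescaled set has this property. By the Cauchy–Binet formula, $\det H$ is a polynomial in the $1/\lambda_j$ with nonnegative coefficients. Hence $F_S$ is convex in $\log\lambda$. Its minimizer lies in $[1/d,|S|+1]^d$, so the ellipsoid method evaluates $\Phi$ to within $1/16$ in polynomial time.

Add or remove a point whenever the estimated increase in $\Phi(S)-4.5|S|$ exceeds $1/4$. Each move gains at least $1/8$, so by (5) there are polynomially many moves. At the end no move gains more than $3/8$, and $S$ is a core. □

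The same construction handles an arbitrary distribution $D$ on $\mathbb R^d$. For an i.i.d. sample $x^1,\dots,x^n$, define
$$f_n(\gamma)=\mathbb E\,\mathrm{fat}_p(\{x^1,\dots,x^n\},\gamma),\qquad\kappa_n(\gamma)=\inf\big\{k+n\,D(K^c):k\ge1,\ K\text{ a }(k,\gamma)\text{-body}\big\}.$$

**Theorem 3.** *For $1\le p\le2$ and all $D$, $n$, and $\gamma$,*
$$f_n(4\gamma)\le2\kappa_n(\gamma)\qquad\text{and}\qquad\kappa_n(C_0\gamma)\le4f_n(\gamma)+1.$$

*Proof.* A $4\gamma$-shattered set has fewer than $2k$ points in a $(k,\gamma)$-body, which proves the first inequality.

For the second, rescale as in Theorem 2. Let $S_t$ maximize $\Phi(S)-4.5|S|$ over subsets of $\{x^1,\dots,x^t\}$, with ties broken by a fixed lexicographic order on finite sets. Then $S_t$ is a core of these points, so (8) gives $\mathbb E|S_t|\le2f_n(\gamma)$ for $t\le n$.

Call an index $i$ essential if $x^i\in S_n$ and $x^i$ occurs only once in the sample. If $n$ is not essential, then $S_{n-1}=S_n$ and $x^n\in G(S_{n-1})$. At most $|S_n|$ indices are essential, so exchangeability gives
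$$n\,\mathbb E\,D\big(G(S_{n-1})^c\big)\le\mathbb E|S_n|\le2f_n(\gamma).$$
Some outcome therefore has $|S_{n-1}|+1+nD(G(S_{n-1})^c)\le4f_n(\gamma)+1$. Apply Lemma 5 to it. □

Thus $\kappa_n$ controls margin bounds from both sides. For the upper bound, fix a $(k,\gamma/64)$-body $K$ and redefine each function $w\cdot x$ outside $K$ to be $\gamma$ times the target label. The resulting class has fat-shattering dimension below $2k$ at scale $\gamma/16$. By the theorem of Bartlett and Shawe-Taylor (1999), with probability $1-\delta$, every $w\in B_q$ that separates the sample with $|w\cdot x^i|\ge\gamma$ has error
$$O\!\left(\frac{\kappa_n(\gamma/64)\log^2n+\log(1/\delta)}{n}\right).$$
For the lower bound, clip the functions $w\cdot x/\gamma$ to $[-1,1]$. Their Rademacher complexity is at least $f_n(\gamma)/n\ge(\kappa_n(C_0\gamma)-1)/(4n)$. To see this, choose $w$ to fit the random signs on a largest shattered subset. The remaining terms then have mean zero.

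### 3.1 Examples

**Example 1. Sparse features.** For $p>1$, the standard basis vectors lie in the third term of (1) once $k\ge\gamma^{-q}$. This matches their fat-shattering dimension $\min(d,\lfloor\gamma^{-q}\rfloor)$.

**Example 2. Histograms.** Let $p=1$ and let $X$ consist of probability vectors. Then $\pi=a\circ a$ can be taken to be a probability vector, and the second term of (1) is $\{y:\sum_jy_j^2/\pi_j\le\gamma^2k\}$. Histograms are therefore easy to learn exactly when, apart from a low-dimensional component and an $L_1$ error of order $\gamma$, they have bounded $\chi^2$ norm relative to one background distribution.

**Example 3. Failure for $p>2$.** Let $X$ be the standard basis. For fixed $k$ and large $d$, a packing argument shows that every $k$-dimensional subspace is at distance at least $1/3$ from some basis vector. Repeating that vector $2k$ times gives a residual of $L_{2,p}$ norm at least $\sqrt{2k}/3$. So $\rho(X,\gamma)\ge2/(9\gamma^2)$ for large $d$, while $\mathrm{fat}_p(X,\gamma)\le\gamma^{-q}$ with $q<2$. Hence (9) fails, even with constants depending on $p$.

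## 4 THE CASE FOR KERNELS

We now compare margins when the learner may choose its features. The subspace and the ellipsoid in (1) are already Euclidean, so the only work is to handle the $L_p$ ball. We do this by damping the coordinates on which an example is large relative to the weights. Andoni et al. (2023) use a related coordinate sampling scheme to estimate $L_p$ inner products.

**Theorem 4.** *Let $1\le p\le2$ and $\gamma>0$. There is a map $\phi$ from $X$ into a Hilbert space such that*
$$\mathrm{fat}_2(\phi(X),\gamma/2)\le4\,\mathrm{fat}_p\big(X,\gamma/(8C_0)\big)+1,$$
*and such that for every $w\in B_q$, some $v$ with $\|v\|\le1$ satisfies $|\langle v,\phi(x)\rangle-w\cdot x|\le\gamma/8$ for all $x\in X$.*

*Proof.* Put $\theta=\gamma/8$ and $k=2\,\mathrm{fat}_p(X,\theta/C_0)+1$. By Theorem 2, each $x\in X$ can be written as
$$x=\bar x+\theta\sqrt k\,(a\circ y)+\theta k^{1/q}z,\qquad\bar x\in E,\ y\in B_2,\ z\in B_p.$$
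For $1<p<2$, let $M=k^{1/2-1/q}$ and define elements of $L_2(0,\infty)^d$ by
$$\chi(z)_j=\mathrm{sign}(z_j)|z_j|^{p-1}\mathbf 1_{[0,\,|z_j|^{2-p}]},\qquad\psi(w)_j=\frac{w_j}M\mathbf 1_{[0,\,M^2|w_j|^{q-2}]}.$$
Then $\|\chi(z)\|^2=\|z\|_p^p\le1$ and $\|\psi(w)\|^2=\|w\|_q^q\le1$. Since $2-p=(p-1)(q-2)$,
$$M\langle\psi(w),\chi(z)\rangle=\sum_{j:z_j\ne0}w_jz_j\min\Big\{1,\big(k^{1/q}|w_j|/|z_j|^{p-1}\big)^{q-2}\Big\}.$$
A term is damped only if $|w_jz_j|<k^{-1/q}|z_j|^p$. Summing over $j$ gives
$$\big|\sqrt k\,\langle\psi(w),\chi(z)\rangle-k^{1/q}w\cdot z\big|\le1.$$
This inequality also holds for $p=1$ with $\chi=\psi=0$, and for $p=2$ with $\chi$ and $\psi$ the identity. Set
$$\phi(x)=\sqrt3\,\big(\sqrt d\,\bar x,\ \theta\sqrt k\,y,\ \theta\sqrt k\,\chi(z)\big),\qquad v=\tfrac1{\sqrt3}\big(w/\sqrt d,\ a\circ w,\ \psi(w)\big).$$
Then $\|v\|\le1$, and the approximation error is at most $\theta$. Every $\phi(x)$ is within $\theta\sqrt{6k}$ of a fixed subspace of dimension at most $k$. By Lemma 1 with $p=2$, no $2k$ of these points are shattered at a scale above $\sqrt{12}\,\theta$, which is less than $\gamma/2$. □

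For $p>2$, no choice of features achieves this.

**Proposition 1.** *Let $2<p<\infty$ and $d\ge2$. There is a set $X\subseteq\{-1,1\}^d$ with $\mathrm{fat}_p(X,\gamma)\le p\,d^{2/p}/\gamma^2$ for all $\gamma$, and with the following property. If $\phi$ maps $X$ into a Hilbert space, and unit vectors $v^1,\dots,v^d$ satisfy $x_j\langle v^j,\phi(x)\rangle\ge\theta>0$ for all $j$ and $x\in X$, then $\mathrm{fat}_2(\phi(X),\theta)=\Omega(d/\log d)$.*

*Proof.* Alon et al. (1985) show that there is a $d\times d$ sign matrix such that every real matrix with the same signs has rank at least $d/32$. Let $X$ consist of its columns. The upper bound follows from (2) and (3), since $\|\mathbf X\|_{2,p}=d^{1/p}\sqrt n$.

Let $k=2\,\mathrm{fat}_2(\phi(X),\theta)+1$. By Theorem 2, each $\phi(x)$ is the sum of a vector in a fixed subspace of dimension at most $k$ and a residual of norm at most $2C_0\theta\sqrt k$. A Johnson–Lindenstrauss projection to dimension $O(k\log d)$ preserves the inner products of the residuals with the $v^j$ to within $\theta/2$. The sign matrix is thus realized in rank $O(k\log d)$. □

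The reason for the difference is that when $p>2$, all rescalings of the features matter at once.

**Proposition 2.** *For $2<p<\infty$, let $k^*(\gamma)=\max_{\|a\|_r\le1}\mathrm{fat}_2(a\circ X,\gamma)$. Then*
$$k^*(\gamma)\le\mathrm{fat}_p(X,\gamma)\le4k^*\big(\gamma/(3C_0\sqrt p)\big)+1.$$

*Proof.* The first inequality holds because $a\circ B_2\subseteq B_q$. For the second, suppose the $n$ columns of $\mathbf X$ are $\gamma$-shattered. If $0\preceq P\preceq I$ and $\operatorname{tr}P\ge n/2$, then $\mathbb E\|P^{1/2}b\|_1\ge\operatorname{tr}P^{1/2}\ge n/2$. By (2) and (3),
$$\frac{\gamma^2n^2}{4p}\le\|\mathbf XP^{1/2}\|_{2,p}^2=\max_{\|a\|_r\le1}\sum_ja_j^2\,v_j^\top Pv_j.$$
The sum is bilinear in $a\circ a$ and $P$, which range over compact convex sets. By the minimax theorem, a single $a$ makes it at least $\gamma^2n^2/(4p)$ for all such $P$.

Put $\theta=\gamma/(3C_0\sqrt p)$, and suppose $n\ge4k^*(\theta)+2$. By Theorem 2, $a\circ X$ lies within Euclidean distance $2C_0\theta\sqrt{n/2}$ of a subspace of dimension at most $n/2$. For the projection $P$ in the proof of Lemma 1, the sum is then at most $2C_0^2\theta^2n^2=2\gamma^2n^2/(9p)$, a contradiction. □

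## 5 BLOCK NORMS AND MATRICES

Balcan and Berlind (2014) asked for extensions to multiple kernel learning, where $\|x\|=(\sum_g\|x_g\|_2^p)^{1/p}$ over disjoint blocks $g$. Theorems 2 and 3 hold for these norms with the same constants, with one entry of $a$ per block. In the proofs, $\lambda$ has one entry per block, $\beta_g$ is the sum of $\|U_j\|_2^2$ over the block, and the $L_{2,p}$ norm uses the Frobenius norms of the blocks of rows. The box in Lemma 6 keeps its half-widths $\|U_j\|_2$ and still lies in the dual ball.

The extension to matrices needs more. Let examples be $d_1\times d_2$ matrices, viewed as vectors in $\mathbb R^{d_1d_2}$, and let weights have spectral norm at most 1. This is the matrix version of the $L_\infty L_1$ margin, and the spectral norm is the one implicitly regularized by spectral descent (Fan et al., 2025). For positive semidefinite $M_1$ and $M_2$, let $\Lambda w=M_1w+wM_2$ and
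$$\mathcal E(M_1,M_2)=\Lambda^{1/2}B_2=\big\{M_1^{1/2}y+y'M_2^{1/2}:\|y\|_F^2+\|y'\|_F^2\le1\big\}.$$
This ellipsoid lies in $(\operatorname{tr}M_1+\operatorname{tr}M_2)^{1/2}B_{\rm tr}$, where $B_{\rm tr}$ is the unit ball of the trace norm.

**Theorem 5.** *Theorems 2 and 3 hold for spectral norm margins, with another universal constant in place of $C_0$, if a $(k,\gamma)$-body means a set*
$$E+\gamma\sqrt k\,\mathcal E(M_1,M_2)+\gamma B_{\rm tr},\qquad\dim E\le k,\quad\operatorname{tr}M_1+\operatorname{tr}M_2\le1.$$

*Proof.* In Lemma 1, the ellipsoid contributes at most $\gamma\sqrt{kn}$ to $\mathbb E\|\mathbf YPb\|_{\rm tr}$. The ball contributes at most $\gamma\,\mathbb E\|Pb\|_1\le\gamma n$. So the conclusion about bodies is unchanged.

Define $\Phi$ using the operators $\Lambda$ above and the penalty $\operatorname{tr}M_1+\operatorname{tr}M_2$, subject to $M_l\succeq\eta I$ with $\eta=1/(d_1+d_2)$. Cores exist as before. At a minimizer, view the rows $u_i$ of $U$ as matrices, and put $\Gamma_1=\sum_iu_iu_i^\top$ and $\Gamma_2=\sum_iu_i^\top u_i$. Then $\operatorname{tr}(U\Lambda'U^\top)=\sum_l\operatorname{tr}(M_l'\Gamma_l)$. First-order optimality says that $\operatorname{tr}((M_l'-M_l)(I-\Gamma_l))\ge0$ for all feasible $M'_l$. Therefore
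$$\Gamma_l\preceq I,\qquad M_l\Gamma_l=M_l-\eta(I-\Gamma_l)\preceq M_l,\qquad\operatorname{tr}M_1+\operatorname{tr}M_2\le m+1.$$
This replaces Lemma 3, and Lemma 4 follows as before. It remains to replace Lemma 5 and inequality (7).

*Adding a point.* Let $(M_1',M_2')$ be a minimizer for $S\cup\{x\}$, where $x\in G(S)\setminus S$. As before, $F_S(M_1',M_2')\le\Phi(S)+5$ and $x\in\mathrm{span}(S)+e^{5/2}\mathcal E(M_1',M_2')$. Put $\bar M_1=M_1+\sum_iu_iM_2u_i^\top$, whose trace is at most $n+1$.

For an orthogonal projection $P$ on $\mathbb R^{d_1}$, let $\mu=\operatorname{tr}(P\bar M_1)$ and $t=1/(2+2\mu)$. Let $W$ have rows $Pu_i$, and set $U'=U-tW$. By (4), $U'\mathbf X+V=(I-tN)H^{1/2}$ with $N=W\Lambda U^\top$. Moreover,
$$\operatorname{tr}N=\operatorname{tr}(PM_1\Gamma_1)+\sum_i\operatorname{tr}(Pu_iM_2u_i^\top)\le\mu,\qquad\|N\|_F^2\le\operatorname{tr}(W\Lambda W^\top)\le\mu.$$
The complex eigenvalues $z$ of $tN$ thus satisfy $\sum|z|^2\le t^2\mu\le1/4$. Since $\log|1-z|\ge-\operatorname{Re}z-|z|^2$ for $|z|\le1/2$,
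$$2\log|\det(I-tN)|\ge-2(t+t^2)\mu\ge-3/2.$$
Also, $(I-tP)^2\preceq I-tP$ gives $\operatorname{tr}(U'\Lambda'U'^\top)\le\operatorname{tr}M_1'+\operatorname{tr}M_2'-t\operatorname{tr}(PM_1')$. Lemma 2 now yields $t\operatorname{tr}(PM_1')\le15/2$, that is, $\operatorname{tr}(P(M_1'-15\bar M_1))\le15$.

Choose $P$ to project onto the positive eigenspace of $M_1'-15\bar M_1$. Then $M_1'\preceq15\bar M_1+\Delta_1$ with $\Delta_1\succeq0$ and $\operatorname{tr}\Delta_1\le15$. The same holds for $M_2'$ by transposition. Hence
$$\mathcal E(M_1',M_2')\subseteq\sqrt{15}\,\mathcal E(\bar M_1,\bar M_2)+\sqrt{30}\,B_{\rm tr},$$
and $G(S)$ lies in an $(n+1,70)$-body.

*Volume.* We use two known results, in which $c$ and $C$ denote universal constants.

- The trace norm has cotype 2 (Tomczak-Jaegermann, 1974). The volume ratio and reverse Santaló theorems of Bourgain and Milman (1987) then give the following. If a convex body $K\subseteq\mathbb R^n$ has support function $\|Y(\alpha)\|_{\rm tr}$ for a linear map $Y$, then some invertible $R$ satisfies $\|Y(R\xi)\|_{\rm tr}\le\|\xi\|_2$ for all $\xi$, and $\mathrm{vol}(K)\ge(c/\sqrt n)^n/|\det R|$.
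- The noncommutative Khintchine inequality (Lust-Piquard and Pisier, 1991) gives $\sum_i\langle\tilde u_i,y_i\rangle\le C\,\mathbb E\|\sum_ib_iy_i\|_{\rm tr}$ whenever $\sum_i\tilde u_i\tilde u_i^\top\preceq I$ and $\sum_i\tilde u_i^\top\tilde u_i\preceq I$.

Apply these to $K=\tau Z+Q$ with the block-diagonal matrices $Y(\alpha)=(\tau\mathbf X\alpha)\oplus\mathrm{diag}(\alpha)$ and $\tilde u_i=u_i\oplus\mathrm{diag}(e_i)$. For every orthogonal $O$,
$$\operatorname{tr}\big((\tau U\mathbf X+I)RO\big)=\sum_i\langle\tilde u_i,Y(ROe_i)\rangle\le C\,\mathbb E\|Y(ROb)\|_{\rm tr}\le C\sqrt n.$$
So $(\tau U\mathbf X+I)R$ has trace norm at most $C\sqrt n$, and its determinant is at most $(C/\sqrt n)^n$ in absolute value. This proves (7) with $(c/C)^n$ in place of $2^n$. The rest of Lemma 6 is unchanged, and Lemma 7 applies with a larger constant $\tau$. □

## 6 HARD INSTANCES WITHOUT COPIES OF $\ell_p$

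By Lemma 1, $n$ points of $B_p$ cannot be shattered at a scale above $n^{-1/q}$, and the basis vectors attain this scale. Their span is as far from Euclidean as an $n$-dimensional subspace of $L_p$ can be, at Banach–Mazur distance $n^{1/p-1/2}$ (Lewis, 1978). Johnson and Schechtman (1982) asked whether every $n$-dimensional subspace at distance $\Omega(n^{1/p-1/2})$ contains a copy of $\ell_p^k$ with bounded distortion and $k=\Omega(n)$.

Our counterexample amplifies, by tensor powers, the known fact that subtracting the mean is not a contraction on $L_p$ (Franchetti, 1990). It was suggested by the use of invariant subspaces and multipliers in Bourgain (1992). The last step is a disjointness argument in the style of Dor (1975).

**Theorem 6.** *For each $1<p<2$ there are $c_p>0$ and subspaces $Y$ of $L_p$, of dimensions $n\to\infty$, with the following properties.*

1. *The Banach–Mazur distance from $Y$ to Euclidean space is at least $(1-o(1))\,n^{1/p-1/2}$.*
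2. *If $y^1,\dots,y^k\in Y$ satisfy $\|\alpha\|_p\le\|\sum_i\alpha_iy^i\|_p\le K\|\alpha\|_p$ for all $\alpha$, then $k\le K^r\,n^{1-c_p/\log\log n}$.*

*Proof.* Let $t\to\infty$, $\ell=3\lceil t^{2/(p-1)}\rceil$, and $N=\ell^t$. Let $A$ be the $\ell\times\ell$ matrix with all entries $1/\ell$. Put $\Pi=(I-A)^{\otimes t}$, and let $Y\subseteq\mathbb R^N$ be its range, with the $L_p$ norm. Then $n=(\ell-1)^t=(1-o(1))N$, and for every basis vector $e_i$,
$$\|\Pi e_i\|_p^p\le(1+\ell^{1-p})^t=1+o(1).$$

Suppose a Euclidean norm on $Y$ satisfies $\|y\|_p\le|y|\le\Delta\|y\|_p$. For random signs $b$,
$$\frac n{N^{1/q}}=\frac{\mathbb E[b\cdot\Pi b]}{N^{1/q}}\le\mathbb E\|\Pi b\|_p\le\Big(\sum_i|\Pi e_i|^2\Big)^{1/2}\le(1+o(1))\Delta\sqrt N.$$
This proves part 1.

Next, let $f=(2,-1,-1)$. The derivative of $\|f+\xi\mathbf 1\|_p^p$ at $\xi=0$ is $p(2^{p-1}-2)<0$. So for some $\xi$, the ratio $\omega=\|f\|_p/\|f+\xi\mathbf 1\|_p$ exceeds 1 and depends only on $p$. Repeating $f+\xi\mathbf 1$ a total of $\ell/3$ times and taking the $t$th tensor power shows that $\|\Pi\|_{p\to p}\ge\omega^t$.

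We claim that every linear map $M:\mathbb R^N\to\mathbb R^N$ with range in $Y$ satisfies
$$\operatorname{tr}M\le n\,\omega^{-t}\|M\|_{p\to p}. \tag{10}$$
Index the coordinates by $\{1,\dots,\ell\}^t$, and average $M$ under conjugation by independent permutations of $\{1,\dots,\ell\}$ in each position. This preserves the trace, keeps the range in $Y$, and does not increase the norm. An entry of the average depends only on the set of positions at which its two indices agree. So the average is a linear combination of the $2^t$ mutually orthogonal projections formed as tensor products of $A$ and $I-A$. Its range lies in $Y$, so it equals $(\operatorname{tr}M/n)\Pi$. This proves (10).

Now take $y^1,\dots,y^k$ as in part 2, and let $g_j=\max_i|y^i_j|$. By (3), the bound $|y_j^i|^2\le g_j^{2-p}|y_j^i|^p$, and Hölder's inequality,
$$k\le\mathbb E\Big\|\sum_ib_iy^i\Big\|_p^p\le\sum_j\Big(\sum_i|y_j^i|^2\Big)^{p/2}\le\Big(\sum_jg_j^p\Big)^{1-p/2}(kK^p)^{p/2}.$$
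Hence $\sum_jg_j^p\ge kK^{-p^2/(2-p)}$.

Partition the coordinates into sets $T_1,\dots,T_k$ so that $|y_j^i|=g_j$ on $T_i$. Choose $w^i\in B_q$ supported on $T_i$ with $w^i\cdot y^i=\|y^i_{T_i}\|_p$, and set $Mx=\sum_i(w^i\cdot x)y^i$. The supports are disjoint, so $\|M\|_{p\to p}\le K$. Since $\|y^i_{T_i}\|_p\le K$,
$$\operatorname{tr}M=\sum_i\|y^i_{T_i}\|_p\ge K^{1-p}\sum_jg_j^p\ge kK^{1-r}.$$
By (10), $k\le K^rn\,\omega^{-t}$. Finally, $t=\Theta_p(\log n/\log\log n)$. □

The vectors $\Pi e_i$ are as hard to learn as basis vectors. If they lie in a $(k,\frac14N^{-1/q})$-body, then the basis vectors lie in a $(k+N-n,\frac14N^{-1/q})$-body, and Lemma 1 forces $k\ge N/2-o(N)$. By Theorem 2, $\Omega(n)$ of them are shattered at scale $\Omega(n^{-1/q})$. Yet their span contains no copy of $\ell_p^{\Omega(n)}$ with bounded distortion.

## 7 DISCUSSION

Our results determine sample complexity up to constant factors in both the number of examples and the margin. We have not optimized $C_0$, and it is far too large for practical use. The results also concern all large margin distributions over an instance space, or the shattering of samples from a given distribution. The separation of Balcan and Berlind (2014) is of a different kind, since it fixes the distribution and restricts the targets to those attaining a prescribed margin on its whole support. Theorem 4 does not rule out such gains.

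Two questions remain open. Proposition 2 describes the range $2<p<\infty$ through a maximization over rescalings, and we do not know whether Corollary 1 has an analogue there. We also do not know whether the bound $n^{1-c_p/\log\log n}$ in Theorem 6 has the optimal form.
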